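# Non-adaptive group testing with connected positives: a trichotomy for all families of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing finds a few positives among $n$ items by testing pools. If the items lie on a line and the at most $d$ positives are consecutive, then $\log_2 n+O(d)$ non-adaptive tests suffice. Without structure, the coefficient of $\log_2 n$ is $d^{2-o(1)}$ instead of $1$. We determine when this saving occurs if the items are the vertices of a known graph and the positives form a connected set. Throughout, pools are arbitrary, tests are noiseless, and recovery is exact.

We make two contributions. The first is a trichotomy. For any family of graphs, let $\rho(d)$ be the worst-case coefficient of $\log_2 n$ in the optimal number of tests, with $d$ fixed and $n\to\infty$. Then either $\rho(d)=1$ for every $d$, or $\rho(d)=\Theta(\log d)$, or $\rho(d)=d^{2-o(1)}$. The case is decided by the degrees and by how far the graphs can be spread out in Euclidean space. The second contribution concerns planar graphs and, more generally, graphs whose subgraphs have strongly sublinear separators. With maximum degree $\Delta\ge2$, they need only $\log_2 n+O(d^2\log\Delta)$ tests, and large square grids need $\Omega(d^2)$ tests. The designs are obtained by the probabilistic method.

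## I. Introduction

### A. Group testing

A test on a set of items is positive when the set contains a positive item. Since Dorfman [1], the main question has been how few tests determine all the positives. A design is *non-adaptive* if every test is chosen before any outcome is seen.

Suppose that any set of at most $d$ items may be the positive set. For fixed $d$ and large $n$, the optimal number of non-adaptive tests is $O(d^2\log n)$ [2] and $\Omega((d^2/\log d)\log n)$ [3].

### B. Group testing with connected positives

Colbourn [4] showed that $\log_2 n+O(d)$ tests suffice when the positives are consecutive in a linear order. His design has two phases, which are performed simultaneously. The first locates the positives approximately, using a Gray code on blocks of items. The second identifies them. Müller and Jimbo [5] refined the first phase. Bui, Cheraghchi, Nguyen and Nguyen [6], who call the blocks *super items*, replaced the Gray code by a binary code and its complement to speed up decoding. Later work treats several blocks of positives [7] and semiquantitative tests [8].

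One motivation given in [6] is infection in connected communities, and contact networks are rarely paths. We therefore let the items be the vertices of a graph $G$, and let the positives form a connected set of at most $d$ vertices. Write $t(G,d)$ for the optimal number of non-adaptive tests. A path gives consecutive positives, and a complete graph gives the unstructured problem. We ask which graphs keep the coefficient $1$ in front of $\log_2 n$, and what happens on the others.

Luo et al. [9] studied probabilistic designs under a connectivity assumption on the positives. Models of clustered infection on graphs appear in [10], [11]. Graph-constrained group testing [12] is a different problem, in which the graph restricts the pools. The best general bound that we know for our problem comes from Gonen, Langberg and Sprintson [13]. They show that $O(d\log N)$ tests distinguish any $N$ given sets of size at most $d$. For maximum degree $\Delta$, this gives $t(G,d)=O(d\log n+d^2\log\Delta)$.

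### C. Contributions

Call a map from the vertices of $G$ to a Euclidean space, of any finite dimension, a *layout* if adjacent vertices are sent to points at distance at most $1$. The *crowding number* $K(G,R)$ is the least $K$ for which some layout sends at most $K$ vertices into every closed ball of radius $R$. For example, a path has $K(G,R)\le 2R+1$.

Theorems 1 and 2 bound $t(G,d)$ from both sides in terms of crowding numbers, for every graph. The bounds use different radii, and the upper bound has an additive term $O(d^2\log\Delta)$. Together they yield the trichotomy, Theorem 3. In particular, if the coefficient of $\log_2 n$ on a family of graphs is $o(\log d)$, then it equals $1$ for every $d$.

Theorem 4 treats graphs with strongly sublinear separators. For these, the excess over $\log_2 n$ is bounded in terms of $d$, $\Delta$ and the separator constants alone. Theorem 5 shows that the quadratic dependence on $d$ is necessary. Table I compares the results.

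**Table I.** Numbers of non-adaptive tests for at most $d$ connected positives. Here $C$ depends only on $\varepsilon$.

| Result | Graph | Number of tests |
|---|---|---|
| Colbourn [4] | Path | $\lceil\log_2\lceil n/(d-1)\rceil\rceil+2d+1$ |
| Bui et al. [6] | Path | $2\lceil\log_2\lceil n/d\rceil\rceil+2d$ |
| Gonen et al. [13] | Any | $O(d\log n+d^2\log\Delta)$ |
| **Theorem 1** | Any | $\le(1+\varepsilon)\log_2 n+C(\log d\cdot\log K(G,Cd)+d^2\log\Delta)$ |
| **Theorem 2** | Any, $d\ge4$ | $\ge\frac1{300}\log_2 d\cdot\log_2(K(G,d^{1/4})/d)$ |
| **Theorem 4** | Strongly sublinear separators | $\le\log_2 n+O(d^2\log\Delta)$ |
| **Theorem 5** | Square grid of side at least $d\ge40$ | $>d^2/100$ |

### D. General idea of the proofs

We keep Colbourn's two phases. The first leaves a short list of possible positive sets, and the second distinguishes the sets on each list.

For Theorem 1, a test consists of alternate slabs of a layout, taken in a random direction, as in locality-sensitive hashing [14]. Such a test rarely divides a connected set, and it tends to halve any long list.

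For Theorem 2, a large crowding number gives a Poincaré inequality by convex duality, an argument familiar from metric embeddings [15], [16]. The inequality defines a random walk, and we take its trajectory as the positive set. We show that a test carries only a bounded amount of entropy in total over the lengths $2^k$ beyond a threshold. Each of these lengths needs the positives to be located, which produces the factor $\log d$. A related entropy argument across scales was used in [17] for estimating the number of unstructured positives.

For Theorem 4, every test uses its own super items, which shrink as the lists become shorter. A positive set divided between super items may fail to be halved. We pay for this in advance by doubling its weight.

## II. Preliminaries

### A. Super items

The parts of a partition of the items are called *super items*. The *width* of the partition is the largest size of a super item. A partition *cuts* a set, or an edge, that is not contained in a single super item.

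### B. Notations

1. $G=(V,E)$ has $n$ vertices, called items. $\Delta$ is the larger of $2$ and its maximum degree.
2. $\log$ has base $2$. Entropies use natural logarithms, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.
3. For a real or vector function $f$ and a set $A$, let $\bar f_A$ be the mean of $f$ on $A$. Let $\operatorname{Var}_A f$ be the mean of $\|f-\bar f_A\|^2$ on $A$.

We use the *local lemma* [18] in the following form. Consider finitely many bad events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then all the bad events can be avoided.

### C. Problem definition

Let $d\ge2$. A *candidate* is a nonempty set of at most $d$ items that induces a connected subgraph. A test is any set $T\subseteq V$, and it is positive for $S$ if $T\cap S\neq\emptyset$. A design is *valid* if the candidates and the empty set all have distinct outcome vectors. The least number of tests in a valid design is $t(G,d)$. Single items are candidates, so $t(G,d)\ge\log n$.

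A connected set of $a$ items containing $v$ is the vertex set of a walk of length $2(a-1)$ from $v$. Hence each item belongs to at most
$$M=\Delta^{2d}$$
candidates, and there are at most $nM$ candidates.

Given some tests, a *class* is a maximal set of candidates having the same outcomes on them. The classes are the lists of Section I-D.

## III. The second phase revisited

The following lemma replaces Colbourn's periodic tests.

**Lemma 1.** *If some $t_0$ tests leave only classes of size at most $B$, then*
$$t(G,d)\le t_0+O(\log d\cdot\log B+d^2\log\Delta).$$

*Proof.* The test $V$ detects the empty set. We add two groups of random tests, in which all memberships are independent.

The first group separates distinct candidates $S,S'$ that intersect. Each test contains each item with probability $1/(d+1)$. Assume by symmetry that some $x\in S$ lies outside $S'$. A test contains $x$ and misses $S'$ with probability at least $1/(e(d+1))$. The event that the pair is not separated depends on at most $2d$ items, and an item is involved in at most $dM^2$ intersecting pairs. By the local lemma,
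$$\lceil e(d+1)\ln(2ed^2M^2)\rceil=O(d^2\log\Delta)$$
tests suffice.

The second group separates disjoint candidates in the same class. A *batch* has one test of density $2^{-i}$ for each $1\le i\le\lceil\log d\rceil+1$. Suppose that $|S|=a\ge|S'|$. One of the densities lies in $(1/(4a),1/(2a)]$. That test misses $S'$ with probability at least $1/2$. Independently, it meets $S$ with probability at least $1-e^{-1/4}>1/5$. An item is involved in at most $MB$ such pairs, so $\lceil10\ln(2edMB)\rceil$ batches suffice by the local lemma. They contain $O(\log d\,(\log B+d\log\Delta))$ tests. ∎

## IV. Designs for arbitrary graphs

### A. Overview

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every graph $G$ and every $d\ge2$,*
$$t(G,d)\le(1+\varepsilon)\log n+C\bigl(\log d\cdot\log K(G,Cd)+d^2\log\Delta\bigr).$$

We describe a distribution on tests, and then select the tests of the first phase from it greedily.

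### B. Encoding procedure

Set
$$q=\lceil2/\varepsilon\rceil+2,\qquad \delta=2^{-q}/3,\qquad R=d/\delta^2,\qquad K=K(G,R).$$
Fix a layout $\varphi$ attaining $K$. Let $\mathbf g$ be a standard Gaussian vector, and let $\theta$ be independent and uniform on $[0,2)$. Define
$$\sigma(v)=(-1)^{\lfloor(\delta/d)\langle\mathbf g,\varphi(v)\rangle+\theta\rfloor},\qquad T=\{v:\sigma(v)=1\}.$$

**Lemma 2.** *(a) For each candidate $S$, the probability that $\sigma$ is not constant on $S$ is at most $\delta$.*

*(b) If $\|\varphi(u)-\varphi(v)\|>R$, then $\mathbb E\,\sigma(u)\sigma(v)\le\delta$.*

*Proof.* For two items $u,v$, put $z=(\delta/d)\langle\mathbf g,\varphi(u)-\varphi(v)\rangle$.

(a) If $uv$ is an edge, then $\Pr(\sigma(u)\ne\sigma(v))\le\mathbb E|z|\le\delta/d$. Sum over the edges of a spanning tree of $S$.

(b) Averaging $\sigma(u)\sigma(v)$ over $\theta$ gives $\psi(z)$, where $|\psi|\le1$ and $\psi(z+1)=-\psi(z)$. Thus
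$$\mathbb E\psi(z)=\tfrac12\bigl(\mathbb E\psi(z)-\mathbb E\psi(z+1)\bigr),$$
which is at most the total variation distance between $z$ and $z+1$. The variable $z$ is Gaussian with standard deviation greater than $1/\delta$, so this distance is at most $\delta/\sqrt{2\pi}$. ∎

### C. Correctness and the number of tests

*Proof of Theorem 1.* Call a class *large* if it has at least $KM/\delta$ members. Let $\Phi$ be the sum of the $q$th powers of the sizes of the large classes. Before any test is chosen, $\Phi\le(nM)^q$. We show that, at any stage, some further test multiplies $\Phi$ by at most $2^{2-q}$.

Choose an item $v_S$ in each candidate $S$. Let $y_S=1$ if the random test $T$ meets $S$, and $y_S=-1$ otherwise. By Lemma 2(a), $y_S=\sigma(v_S)$ except with probability at most $\delta$. Lemma 2(b) then gives
$$\mathbb E\,y_Sy_{S'}\le5\delta\qquad\text{if }\|\varphi(v_S)-\varphi(v_{S'})\|>R.$$
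For each $S$, at most $KM$ candidates $S'$ fail this distance condition.

Consider a large class of size $b$, and let $x$ be the mean of $y_S$ over it. Then
$$\mathbb Ex^2\le5\delta+KM/b\le6\delta=2^{1-q}.$$
The test divides the class into parts of sizes $b(1\pm x)/2$. Since $|x|\le1$, the binomial theorem gives $(1+x)^q+(1-x)^q\le2+2^qx^2$. The expected sum of the $q$th powers of the two sizes is therefore at most $2^{2-q}b^q$. A class that is not large has no large part. Summing over the classes proves the claim.

After
$$t_0=\Bigl\lceil\frac q{q-2}\log(nM)\Bigr\rceil\le(1+\varepsilon)\log n+O(d\log\Delta)$$
tests we have $\Phi\le1$, so no large class remains. Apply Lemma 1 with $B=KM/\delta$. Finally, take $C\ge\delta^{-2}$ and note that $K(G,R)$ is nondecreasing in $R$. ∎

## V. Lower bound for arbitrary graphs

### A. Overview

**Theorem 2.** *For every graph $G$ and every $d\ge4$,*
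$$t(G,d)\ge\frac1{300}\,\log d\cdot\log\frac{K(G,d^{1/4})}{d}.$$

We construct a random set $A$ of size $K(G,d^{1/4})$ and a random walk starting in $A$. The outcome of a test varies with the starting point and with the later steps. Lemma 3 controls the first source of variation, and Lemma 4 controls the second.

### B. A random walk from the crowding number

**Lemma 3.** *Let $R>0$ and $K=K(G,R)\ge2$. There are a random $K$-element set $A\subseteq V$ and a reversible Markov chain, with transition matrix $\mathcal P$ and stationary distribution $\pi$, having the following properties.*

1. *Each step stays in place or follows an edge of $G$, and $\mathcal P(x,x)\ge1/2$ for every state $x$.*
2. *The distribution $\mu$ of a uniform element of $A$ satisfies $\mu\le2\pi$.*
3. *Every real function $f$ satisfies $\mathbb E\operatorname{Var}_Af\le8R^2\langle f,(\mathcal I-\mathcal P)f\rangle_\pi$.*

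*Proof.* To each map $\varphi$ from $V$ to a Euclidean space, associate the vector $(\mathbf x,\mathbf y)$ with coordinates
$$x_{uv}=\|\varphi(u)-\varphi(v)\|^2\quad(uv\in E),\qquad y_A=\operatorname{Var}_A\varphi\quad(|A|=K).$$
Maps can be scaled and combined by direct sums, so these vectors form a convex cone. Every layout sends some $K$-set $A$ into a ball of radius $R$, and then $y_A\le R^2$. The cone therefore misses the open convex set on which all $x_{uv}<1$ and all $y_A>R^2$.

By the separation theorem, some nonzero functional $\sum_A\nu_Ay_A-\sum_{uv}a_{uv}x_{uv}$ is nonpositive on the cone and nonnegative on that open set. Nonnegativity forces $\nu_A\ge0$, $a_{uv}\ge0$ and $\sum a_{uv}\le R^2\sum\nu_A$. Hence $\nu\ne0$, and we normalize it to be the distribution of $A$. Nonpositivity on the cone gives
$$\mathbb E\operatorname{Var}_Af\le\sum_{uv\in E}a_{uv}(f(u)-f(v))^2.\tag{1}$$
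Since $K\ge2$, the graph has an edge. We may thus increase a coefficient so that $\sum a_{uv}=R^2$.

Define the probability distribution
$$\pi(x)=\frac{\mu(x)}2+\frac1{4R^2}\sum_{y:\,xy\in E}a_{xy}.$$
On its support, put $\mathcal P(x,y)=a_{xy}/(8R^2\pi(x))$ for $xy\in E$, and assign the remaining probability to $\mathcal P(x,x)$. This chain is reversible and has properties 1 and 2. The right side of (1) equals $8R^2\langle f,(\mathcal I-\mathcal P)f\rangle_\pi$, which gives property 3. ∎

### C. Entropy of one test

For a set $T$ and a Markov chain $(X_i)$, define
$$f_{T,b}(x)=\Pr(X_0,\dots,X_b\notin T\mid X_0=x).$$

**Lemma 4.** *For every finite reversible chain with stationary distribution $\pi$, and every set $T$,*
$$\sum_{k\ge0}\ \sum_x\pi(x)\,h\bigl(f_{T,2^k}(x)\bigr)\le14.$$

*Proof.* States from which $T$ is unreachable contribute zero. We discard them and renormalize $\pi$, which cannot decrease the sum. Run the stationary chain in both time directions, and set
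$$\tau=\min\{i\ge0:X_i\in T\},\qquad \tau'=\min\{i\ge0:X_{-i}\in T\}.$$
Both are finite almost surely. Let $Z=\min\{k\ge0:\tau\le2^k\}$, and define $Z'$ from $\tau'$ in the same way. By reversibility, $Z$ and $Z'$ are independent and identically distributed given $X_0$. Moreover, $f_{T,2^k}(x)=\Pr(Z>k\mid X_0=x)$.

We first show that $Z$ and $Z'$ are close. If $X_0\in T$, both are zero. Otherwise, condition on $\tau+\tau'=g$. By stationarity, $\tau'$ is then uniform on $\{1,\dots,g-1\}$. If $Z-Z'\ge s\ge1$, then $\tau>2^{Z-1}\ge2^{s-1}\tau'$, and so $\tau'<2^{1-s}(g-1)$. This has probability at most $2^{1-s}$. By symmetry,
$$\mathbb E(Z-Z')^2\le\sum_{s\ge1}(2s-1)2^{2-s}=12.\tag{2}$$

Now condition on $X_0=x$ and fix an integer $z\ge0$. Gibbs' inequality gives
$$h(p)\le sp+\ln(1+e^{-s})\le sp+e^{-s}.$$
For $k\ge z$, apply this with $p=\Pr(Z>k)$ and $s=k-z+1$. For $k<z$, apply it with $p=\Pr(Z\le k)$ and $s=z-k$. The terms $sp$ add up to the expectation of $1+2+\dots+|Z-z|$. Therefore
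$$\sum_{k\ge0}h\bigl(f_{T,2^k}(x)\bigr)\le\mathbb E\bigl[(Z-z)^2\mid X_0=x\bigr]+2.$$
Average over $z$ with the conditional distribution of $Z'$, then over $x$, and use (2). ∎

### D. The number of tests

*Proof of Theorem 2.* Put $R=d^{1/4}$ and $K=K(G,R)$. We may assume that $K>d$. Fix a valid design with $t$ tests, and take $A$ and $\mathcal P$ from Lemma 3. Start the chain at a uniform element $X_0$ of $A$.

Let $1\le b<d$. The set $S=\{X_0,\dots,X_b\}$ is a candidate, so the outcomes determine it. Given $A$, a test $T$ is negative with probability equal to the mean of $f_{T,b}$ on $A$. Denote the conditional entropy of its outcome given $A$ by $H_{T,b}$. Then
$$\ln K=H(X_0\mid A)\le H(X_0\mid S)+H(S\mid A)\le\ln d+\sum_TH_{T,b}.\tag{3}$$

Fix $T$ and write $f=f_{T,b}$. Let $\mathcal Q$ be the principal submatrix of $\mathcal P$ on the states outside $T$. It is self-adjoint with respect to $\pi$. Its eigenvalues lie in $[0,1]$, because $\mathcal P(x,x)\ge1/2$. The function $f$ vanishes on $T$ and equals $\mathcal Q^b\mathbf 1$ elsewhere. Hence
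$$\langle f,(\mathcal I-\mathcal P)f\rangle_\pi\le\max_{0\le\lambda\le1}\lambda^{2b}(1-\lambda)\le\frac1{2b}.$$
Lemma 3 now gives $\mathbb E\operatorname{Var}_Af\le4R^2/b$.

Concavity and symmetry of $h$ give $|h(p)-h(p')|\le h(|p-p'|)$, and $h(p)\le2\sqrt p$ for all $p\in[0,1]$. Using Jensen's inequality and $\mu\le2\pi$, we obtain
$$
\begin{aligned}
H_{T,b}=\mathbb E\,h(\bar f_A)
&\le\mathbb E\,h(f(X_0))+2(\mathbb E\operatorname{Var}_Af)^{1/4}\\
&\le2\sum_x\pi(x)h(f_{T,b}(x))+3(R^2/b)^{1/4}.
\end{aligned}
$$

Sum this over the powers of two $b$ with $R^2\le b<d$. By Lemma 4, the total for one test is at most
$$28+\frac3{1-2^{-1/4}}<47.$$
There are at least $\lfloor\frac12\log d\rfloor\ge\frac14\log d$ such values of $b$. Summing (3) over them gives
$$\tfrac14\log d\cdot\ln(K/d)\le47t.$$
Since $188/\ln2<300$, the theorem follows. ∎

## VI. Classification of families of graphs

Consider any family of graphs with unbounded numbers of vertices. No closure property is assumed. Define
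$$\rho(d)=\limsup\frac{t(G,d)}{\log n},\qquad \kappa(R)=\limsup\frac{\log K(G,R)}{\log n},\qquad \alpha=\limsup\frac{\log\Delta}{\log n},$$
where $G$ ranges over the family and $n\to\infty$.

**Theorem 3.** *Exactly one of the following holds. The implied constants may depend on the family.*

1. *$\kappa(R)=0$ for every $R\ge1$. In this case $\rho(d)=1$ for every $d$.*
2. *$\alpha=0$, and $\kappa(R)>0$ for some $R\ge1$. In this case $\rho(d)=\Theta(\log d)$ as $d\to\infty$.*
3. *$\alpha>0$. In this case $\rho(d)=\Omega(d^2/\log d)$ and $\rho(d)=O(d^2)$ as $d\to\infty$.*

*Proof.* Every layout sends a vertex and its neighbors into a ball of radius $1$. Thus $\alpha\le\kappa(1)$, and the three conditions are exclusive and exhaustive. Theorem 1 gives
$$1\le\rho(d)\le1+\varepsilon+C\bigl(\kappa(Cd)\log d+\alpha d^2\bigr).$$
Letting $\varepsilon\to0$ proves case 1. Taking $\varepsilon=1/2$ and using $\kappa,\alpha\le1$ proves the upper bounds in cases 2 and 3.

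In case 2, Theorem 2 gives $\rho(d)\ge\kappa(R)(\log d)/300$ for all $d\ge\max\{4,R^4\}$.

For case 3, we use the bound of D'yachkov and Rykov [3]. Fix $k\ge2$, and consider binary matrices with $N$ columns in which no column is covered by the union of $k$ others. For large $N$, such a matrix has at least $c_0(k^2/\log k)\log N$ rows, where $c_0>0$ is absolute. A vertex together with any $d-1$ or fewer of its neighbors is a candidate. In the incidence matrix of a valid design, the columns of its neighbors therefore have the stated property with $k=d-2$. Taking a vertex of maximum degree gives $\rho(d)=\Omega(\alpha d^2/\log d)$. ∎

All three cases occur. Paths belong to case 1, and stars to case 3. Bounded-degree expanders belong to case 2. Indeed, if the Laplacian has spectral gap at least $\gamma$, every layout has $\operatorname{Var}_V\varphi\le\Delta/(2\gamma)$. At least half of the vertices then lie in one ball of radius $\sqrt{\Delta/\gamma}$.

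## VII. Improved designs for graphs with small separators

### A. Overview

Let $c\ge1$ and $0<\beta\le1$. A graph has *$(c,\beta)$-separators* if, from every subgraph with $k$ vertices, one can delete at most $ck^{1-\beta}$ vertices so that each remaining component has at most $2k/3$ vertices. This is the meaning of "strongly sublinear separators". For suitable constants, it holds for planar graphs [19], graphs excluding a fixed minor [20], and contact graphs of ball packings in a fixed dimension [21].

**Theorem 4.** *If $G$ has $(c,\beta)$-separators, then for every $d\ge2$,*
$$t(G,d)\le\log n+O(d^2\log\Delta),$$
*where the implied constant depends only on $c$ and $\beta$.*

All implied constants in the proof depend only on $c$ and $\beta$. We use a standard consequence of the definition. Put $c_1=c/(1-(2/3)^\beta)$.

> **(F)** For every $U\subseteq V$ and $x\ge1$, one can delete at most $c_1x^{-\beta}|U|$ items from $G[U]$ so that all remaining components have at most $x$ items.

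To see this, repeatedly separate every component of size $k>x$, and charge $ck^{-\beta}$ to each of its items. The charges to one item are bounded by a geometric series with sum $c_1x^{-\beta}$.

### B. Construction of super items

Set $\eta=\beta/16$. We first find a short list of partitions that rarely cut any given candidate.

**Lemma 5.** *There are partitions $Q_0,\dots,Q_{\ell-1}$ of width at most $W$ such that each candidate is cut by at most $\eta\ell$ of them. Here $\ell$ and $\log W$ are both $O(d\log\Delta)$.*

The first step below is a quantitative form of known results on fractional fragility [22], [23], and grouping vertices by weight follows [23]. The second step uses Kleinberg–Tardos rounding [24], written with exponential clocks.

*Proof.* Set $L=\lceil64d/\eta\rceil$ and $W=\lceil(2c_1L(2\Delta)^L)^{1/\beta}\rceil$.

*Step 1: a random partition.* Let $\omega$ be a positive weight function on $V$ of total weight $1$. Define
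$$\tilde\omega(v)=\max_u\ \omega(u)(2\Delta)^{-\operatorname{dist}(u,v)}.$$
Then $\tilde\omega\ge\omega$ and $\tilde\omega(V)\le2$. The levels $\lfloor\log_{2\Delta}\tilde\omega(v)\rfloor$ of adjacent items differ by at most one.

Some residue class of levels modulo $L$ has $\omega$-weight at most $1/L$. Delete it. The rest consists of blocks of $L-1$ consecutive levels, with no edges between blocks. Within a block $U$, the values of $\tilde\omega$ differ by a factor of at most $(2\Delta)^L$. Applying (F) to $U$ with $x=W$ therefore deletes $\omega$-weight at most
$$c_1W^{-\beta}(2\Delta)^L\,\tilde\omega(U)\le\tilde\omega(U)/(2L).$$
In total we have deleted a set $X$ with $\omega(X)\le2/L$, and all components of $G-X$ have at most $W$ items.

By continuity, such a set also exists for nonnegative $\omega$. The minimax theorem then gives a random such set $X$ with $\Pr(v\in X)\le2/L$ for every $v$. Partition $V$ into the components of $G-X$ and the single items of $X$. Each edge is cut with probability at most $4/L$.

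*Step 2: from a random partition to a list.* Suppose that a random partition of width at most $W$ cuts each edge with probability at most $p$. Suppose also that each item can share a super item with at most $D$ items, itself included. For $2\le a\le d$, put $r=2(a-1)p$. We claim that there is a list of
$$\ell'=\lceil3r^{-1}\ln(eaDM)\rceil$$
partitions of width at most $W$ such that each connected set of at most $a$ items is cut by at most $2r\ell'$ of them.

Give each possible super item $Y$ an independent exponential clock, whose rate is the probability that $Y$ is a super item. Each item chooses the set containing it whose clock rings first. Grouping the items by their choices gives a partition of width at most $W$.

For an edge, the sets containing exactly one endpoint have total rate at most $2p$. The sets containing at least one endpoint have total rate at least $1$. The edge is therefore cut with probability at most $2p$. By a spanning tree, a connected set of at most $a$ items is cut with probability at most $r$.

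Repeat the construction independently $\ell'$ times. By the Chernoff bound, such a set is cut more than $2r\ell'$ times with probability at most $e^{-r\ell'/3}$. This event shares clocks with at most $aDM$ events of the same kind. The local lemma proves the claim.

*Step 3: two applications.* The super items of Step 1 are connected, so Step 2 applies with $p=4/L$, $D=\Delta^W$ and $a=2$. It gives $\ell_1$ partitions, with $\log\ell_1=O(d\log\Delta)$. A uniformly random one of them cuts each edge with probability at most $16/L$.

Apply Step 2 to this random partition, with $p=16/L$, $D=\ell_1W$ and $a=d$. Now $2r\le\eta$ and $r=\Theta(\eta)$, so the resulting list has length $O(d\log\Delta)$. ∎

We next build one partition $\Pi_j$ for each scale $j\ge1$. By (F), there is a set $X_j$ of at most $c_12^{-\beta j/8}n$ items such that the components of $G-X_j$ have at most $2^{j/8}$ items. Let $U_j$ be the union of the super items of $Q_{j\bmod\ell}$ that meet $X_j$. Let $\Pi_j$ consist of these super items and the components of $G-U_j$. Its width is at most $W2^{j/8}$, and $|U_j|\le W|X_j|$.

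If $\Pi_j$ cuts a candidate $S$, then $S$ meets $U_j$, because $S$ is connected. In that case $Q_{j\bmod\ell}$ also cuts $S$, since otherwise $S$ would lie in one of the retained super items.

Define weights
$$w_j(S)=2^{|\{1\le i\le j\,:\ \Pi_i\text{ cuts }S\}|}.$$
Thus $w_0(S)=1$, and Lemma 5 gives $w_j(S)\le2^{\eta(j+\ell)}$.

**Lemma 6.** *There is a number $\Gamma\ge1$ with $\log\Gamma=O(d\log\Delta)$ such that, for every $j\ge1$:*

1. *the total $w_j$-weight of all candidates is at most $\Gamma n$;*
2. *the total $w_j$-weight of the candidates inside one super item of $\Pi_j$ is at most $\Gamma2^{j/4}$.*

*Proof.* Group the candidates by the largest $i\le j$ for which $\Pi_i$ cuts them, if there is one. The total weight is at most
$$nM+\sum_{i\ge1}M|U_i|\,2^{\eta(i+\ell)}\le nM\Bigl(1+c_1W2^\ell\sum_{i\ge1}2^{-\beta i/16}\Bigr).$$
The series converges. The weight inside one super item is at most
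$$W2^{j/8}M2^{\eta(j+\ell)}\le WM2^\ell2^{j/4}.$$
Both statements follow with $\Gamma=O(WM2^\ell)$. ∎

### C. Encoding procedure and correctness

*Proof of Theorem 4.* Put $m=\lceil\log n\rceil$ and
$$B_j=2^{20}\,\Gamma^2\,2^j\prod_{i>j}(1+2^{-i/4}).$$
The infinite product converges, and $B_{j-1}=\frac12(1+2^{-j/4})B_j$.

We choose tests $T_m,T_{m-1},\dots,T_1$ in this order. All choices are made at design time. We maintain the following invariant: when $j$ tests remain to be chosen, every class has $w_j$-weight at most $B_j$. For $j=m$, it follows from Lemma 6.

Suppose that the invariant holds for some $j\ge1$. Form $T_j$ by including each super item of $\Pi_j$ independently with probability $1/2$. Consider one class, which $T_j$ divides into two parts.

A member cut by $\Pi_j$ has $w_{j-1}=w_j/2$. The cut members therefore contribute at most half of their old total weight to either part, whatever their outcomes are.

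An uncut member has $w_{j-1}=w_j$, and its outcome is the random bit of its super item. Let $z_Y$ be the weight of the members of the class inside the super item $Y$. By Lemma 6 and the invariant,
$$\sum_Yz_Y^2\le\Gamma2^{j/4}B_j.$$
Call the class *bad* if the weight of its positive uncut members differs from $\frac12\sum_Yz_Y$ by more than $\frac122^{-j/4}B_j$. Hoeffding's inequality bounds the probability of this by
$$2\exp\Bigl(-\frac{B_j}{2\Gamma\,2^{3j/4}}\Bigr)\le2\exp\bigl(-B_j^{1/4}\bigr).$$

All weights are at least $1$. The bad event therefore depends on at most $B_j$ super items, and each of them contains at most $\Gamma2^{j/4}\le B_j$ candidates. Hence it shares variables with at most $B_j^2$ bad events. We have $B_j\ge2^{20}$, and $2ex^2\exp(-x^{1/4})\le1$ for all $x\ge2^{20}$. By the local lemma, $T_j$ can be chosen so that no class is bad.

Each new class then has $w_{j-1}$-weight at most
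$$\tfrac12B_j+\tfrac122^{-j/4}B_j=B_{j-1},$$
which restores the invariant.

After $m$ tests, every class has at most $B_0$ members, and $\log B_0=O(d\log\Delta)$. Lemma 1 completes the design. ∎

### D. Tightness on grids

On a path, the additive term is linear in $d$. Already in two dimensions it must be quadratic.

**Theorem 5.** *If $d\ge40$ and $G$ is a square grid of side at least $d$, then $t(G,d)>d^2/100$. Consequently, $t(G,d)=\Theta(\log n+d^2)$ in this range.*

*Proof.* Fix an $s\times s$ box, where $s=\lfloor d/4\rfloor\ge10$. Suppose that a valid design has $t\le s^2/4$ tests, and intersect every test with the box.

Call an item *exceptional* if it is the only item of some test. There are at most $t$ exceptional items. For any other item $x$ and any test $T\ni x$, let $r(x,T)$ be the least vertical distance from the row of $x$ to an item of $T\setminus\{x\}$.

For fixed $T$, the value $r(x,T)$ is zero unless $x$ is the only item of $T$ in its row. In that case it equals a gap between consecutive rows occupied by $T$. Each gap is used at most twice, so $\sum_xr(x,T)\le2s$.

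The interior of the box contains at least $(s-2)^2-t>s^2/3$ items that are not exceptional. One of them, $x$, therefore satisfies
$$\sum_{T\ni x}r(x,T)\le\frac{2st}{s^2/3}\le\frac{3s}2.$$

Let $S$ consist of the row of $x$ in the box, with $x$ removed, and the eight items surrounding $x$. For each $T\ni x$, choose an item attaining $r(x,T)$. Add to $S$ the vertical segment from that item to the row of $x$, again omitting $x$.

Both $S$ and $S\cup\{x\}$ are connected, and they have at most $s+6+3s/2\le d$ items. Every test containing $x$ meets $S$, so the two sets have the same outcomes. This contradicts validity. Hence $t>s^2/4\ge d^2/100$. The last statement follows from Theorem 4 and the bound $t(G,d)\ge\log n$. ∎

## VIII. Conclusion

For connected positives, the coefficient of $\log n$ in the number of non-adaptive tests is identically $1$, of order $\log d$, or $d^{2-o(1)}$. The first case occurs exactly when the crowding number at every fixed radius is $n^{o(1)}$. Under strongly sublinear separators, $\log n+O(d^2\log\Delta)$ tests suffice.

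Unlike the designs for paths in [4] and [6], ours are not strongly explicit. A design with $t$ tests can be decoded in $O(t+d)$ steps by storing its outcome vectors in a binary trie, but the trie has a leaf for every candidate. Compact constructions and decoders with the same numbers of tests remain to be found. We also leave open which families satisfy $t(G,d)=\log n+O(1)$ for every fixed $d$.
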